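# Joint geodesic convexity of Gaussian relative entropy: strong superadditivity and optimal simulation resources

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative entropy of two bosonic Gaussian states is known to be convex when the reference covariance matrix moves along a matrix geometric mean and the input state is fixed. We ask whether convexity survives when both states move. We prove that it does, for all zero-mean Gaussian states of finitely many modes, including nonfaithful ones. The proof replaces a scalar change of variables by a matrix solution of a Riccati equation, whose spectrum is controlled by Hilbert's inequality. Consequently, on Gaussian states, mutual information and coherent information are geodesically convex. The Gaussian-restricted relative entropy of entanglement and Rains entanglement are convex in the covariance matrix and strongly superadditive on Gaussian states. Minimizing either quantity over exact Gaussian teleportation resources is a convex problem with an additive value. For channels that satisfy complete positivity strictly, we identify this value as a limit over channel-output states. Finally, the corresponding convexity statement for fidelity is false, so the main inequality is not in general realized by a quantum channel.

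## 1 Introduction

### 1.1 Background and motivation

Joint convexity is a basic property of quantum relative entropy, but it is of limited use within the family of Gaussian states. Mixing density operators leaves that family. Mixing covariance matrices stays inside it, but relative entropy is not convex under this operation, even for one thermal mode.

Mishra and Wilde found a suitable interpolation for the second argument. Writing $\rho_V$ for the zero-mean Gaussian state with covariance matrix $V$, they proved that $W\mapsto D(\rho_V\Vert\rho_W)$ is convex along matrix geometric means [MW26, Theorem 4.3]. They deduced that the Gaussian relative entropy of entanglement (REE), studied earlier by Chen [Che05], and the Gaussian Rains entanglement are additive on product states.

Their theorem keeps $V$ fixed, so it does not compare different input states. For example, it does not decide whether correlations between two bipartite systems can bring their total Gaussian REE below the sum of its marginal values. Nor does it apply to the choice of a resource state for simulating a channel, as noted in [MW26, Section 10.2]. We therefore ask: *is Gaussian relative entropy jointly convex when both covariance matrices move along geometric means?*

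For classical Gaussian distributions the answer is yes, by standard properties of the geometric mean [Bha07, SH15]. In the quantum setting, geometric means have been applied to symplectic eigenvalues [BJ15] and to log-determinant entanglement measures [LHAW17]. More recently, Gao and Adesso proved that the entanglement entropy of *pure* Gaussian states is geodesically convex, and derived strong superadditivity of the Gaussian entanglement of formation [GA26a]. They also treated Rényi orders above one [GA26b]. To our knowledge, joint geodesic convexity of the quantum relative entropy has not been considered.

### 1.2 Summary of contributions

Our main result, Theorem 5.1, answers the question. Let $V_0,V_1,W_0,W_1$ be quantum covariance matrices of the same finite number of modes, and let $\#_s$ denote the weighted geometric mean. Then
$$
D(\rho_{V_0\#_sV_1}\Vert\rho_{W_0\#_sW_1})\le(1-s)D(\rho_{V_0}\Vert\rho_{W_0})+sD(\rho_{V_1}\Vert\rho_{W_1}),\qquad 0\le s\le1. \tag{1.1}
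$$
No commutativity, phase symmetry, or faithfulness is assumed. The case $V_0=V_1$ is the convexity inequality of [MW26]. We draw three consequences.

First, the mutual information and coherent information of Gaussian states are geodesically convex (Corollary 5.2). This extends the pure-state inequality [GA26a, Eq. (17)] to all mixed Gaussian states.

Second, let $E$ be the Gaussian REE or the Gaussian Rains entanglement. Theorem 6.1 shows that $E$ is convex in the covariance matrix, both geodesically and along straight lines. It also shows that every Gaussian state of $A_1A_2B_1B_2$ satisfies
$$
E(A_1A_2;B_1B_2)\ge E(A_1;B_1)+E(A_2;B_2). \tag{1.2}
$$
For the unrestricted REE on general quantum states, (1.2) fails even on product states [VW01]. All our entanglement statements concern Gaussian inputs and Gaussian references.

Third, the optimization over teleportation resources in the capacity bounds of [MW26] is convex, and correlating the resources of different channel uses does not improve it (Theorem 7.1). If the channel satisfies complete positivity strictly and the resource energy is unconstrained, the optimum is an explicit limit.

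The analogue of (1.1) for the negative logarithm of the fidelity fails already for one mode (Proposition 5.3). Thus there is in general no channel that takes the endpoint states to the midpoint states in both arguments.

### 1.3 Paper organization

Section 2 fixes notation and states the results we import. Section 3 computes the Hessian along a pair of geodesics. Section 4 contains the main technical lemma, and Section 5 uses it to prove (1.1). Sections 6 and 7 treat entanglement and channel simulation, and Section 8 concludes.

## 2 Gaussian states, geometric means, and reference sets

We follow the conventions of [MW26], except that all logarithms are natural.

### 2.1 Covariance matrices and relative entropy

Consider $N$ modes with symplectic form $\Omega$, and set
$$
d:=2N,\qquad K:=i\Omega .
$$
The matrix $K$ is Hermitian. A real symmetric $d\times d$ matrix $V$ is a *quantum covariance matrix* if $V+K\succeq0$. Complex conjugation then gives $V-K\succeq0$, and $V$ is positive definite. The state $\rho_V$ is faithful exactly when $V+K\succ0$.

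We write $S$ for the von Neumann entropy, $X^*$ for the adjoint of a matrix, and
$$
f(V,W):=D(\rho_V\Vert\rho_W)\in[0,+\infty].
$$
For all quantum covariance matrices, [MW26, Theorem 3.2], which builds on an integral of Miller [Mil24], states that
$$
f(V,W)=\frac12\ln\det W-N\ln2-S(\rho_V)+\frac12\int_0^1\operatorname{Tr}[(V+K)(W+tK)^{-1}]\,dt. \tag{2.1}
$$

### 2.2 The geometric mean

For positive definite matrices, define
$$
W(s)=W_0\#_sW_1:=W_0^{1/2}(W_0^{-1/2}W_1W_0^{-1/2})^sW_0^{1/2},\qquad0\le s\le1.
$$
We call this path a *geodesic*. It satisfies $\ddot W=\dot WW^{-1}\dot W$, and $\ln\det W(s)$ is affine in $s$. The mean commutes with congruences and direct sums, and
$$
W_0\#_sW_1\preceq(1-s)W_0+sW_1; \tag{2.2}
$$
see [Bha07]. A geodesic between quantum covariance matrices consists of quantum covariance matrices [BJ15], [MW26, Lemma 4.1]. Rescaling the endpoints shows that faithfulness is also preserved.

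### 2.3 Entanglement quantities

For a bipartition $A;B$, let $\mathcal C$ be the set of covariance matrices of either the separable Gaussian states or the Gaussian states with positive partial transpose (PPT). Define
$$
E(V):=\inf\{f(V,W):W\in\mathcal C\}. \tag{2.3}
$$
The first choice gives the Gaussian REE $E_R^G$. The second gives the Gaussian Rains entanglement $R_G$, by [MW26, Theorem 3.5]. We use the following facts for both choices.

- If $W\in\mathcal C$ and $W'\succeq W$ is real symmetric, then $W'\in\mathcal C$ [WW01].
- The set $\mathcal C$ is closed under $\#_s$ [MW26, Proposition 4.2].
- The infimum (2.3) is finite and attained [MW26, Theorem 4.5].
- For independent systems, $E(V_1\oplus V_2)=E(V_1)+E(V_2)$ [MW26, Theorem 5.1].

## 3 The Hessian along a pair of geodesics

This section reduces (1.1) to an inequality between three explicit quadratic forms.

### 3.1 A form of the relative entropy suited to both arguments

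For a faithful covariance matrix $W$ and $0\le t\le1$, set
$$
G_t(W):=W-t^2KW^{-1}K=(W-tK)W^{-1}(W+tK).
$$
This matrix is positive definite, because $W\pm K\succ0$ gives $\|W^{-1/2}KW^{-1/2}\|<1$.

**Lemma 3.1 (Symmetrized formula and boundary limit).** *For faithful $V$ and $W$,*
$$
\begin{aligned}
2f(V,W)={}&\int_0^1\operatorname{Tr}[VG_t(W)^{-1}]\,dt+\frac12\ln\det G_1(W)-\frac12\int_0^1\ln\det G_t(V)\,dt\\
&+\frac12\ln\det W-\frac12\ln\det V-d.
\end{aligned}\tag{3.1}
$$
*For all quantum covariance matrices, $\lim_{\kappa\downarrow1}f(\kappa V,\kappa W)=f(V,W)$ in $[0,+\infty]$.*

*Proof.* If $\nu_j$ are the symplectic eigenvalues of $V$, then $\det(V+tK)=\prod_j(\nu_j^2-t^2)$. Integrating the logarithm and comparing with the entropy of thermal modes gives
$$
S(\rho_V)=\frac12\int_0^1\ln\det(V+tK)\,dt+N-N\ln2. \tag{3.2}
$$
We also have $\operatorname{Tr}[K(W+tK)^{-1}]=\frac{d}{dt}\ln\det(W+tK)$. Since $W-tK$ is the complex conjugate of $W+tK$,
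$$
\operatorname{Tr}[V(W+tK)^{-1}]=\operatorname{Tr}[VG_t(W)^{-1}],\qquad\det(W+tK)^2=\det W\,\det G_t(W).
$$
Substitution in (2.1) proves (3.1).

For arbitrary quantum covariance matrices, write $V+K=(V+tK)+(1-t)K$ in (2.1) and integrate the second contribution by parts. The boundary term at $t=1$ vanishes, since $\ln\det(W+tK)$ has at most a logarithmic singularity. With (3.2), this yields
$$
f(V,W)=\frac12\int_0^1h(t)\,dt,\qquad h(t):=\operatorname{Tr}[(V+tK)(W+tK)^{-1}]-\ln\frac{\det(V+tK)}{\det(W+tK)}-d\ge0.
$$
Hence $f(\kappa V,\kappa W)=\frac\kappa2\int_0^{1/\kappa}h(t)\,dt$, and monotone convergence gives the limit. ∎

The right side of (3.1) is unchanged when the same congruence is applied to $V$, $W$, and $K$. In the Hessian calculations we therefore allow $K$ to be any Hermitian matrix with $V\pm K\succ0$ and $W\pm K\succ0$.

### 3.2 Second derivatives

One matrix identity governs all the non-affine terms in (3.1).

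**Lemma 3.2 (Curvature identity).** *Let $W(s)$ be a geodesic with $W\pm K\succ0$. Set $\zeta:=W^{-1}\dot W$, $\Theta:=\zeta^*K+K\zeta$, and $G:=G_t(W)$. Then*
$$
\dot G=G\zeta+t^2KW^{-1}\Theta,\qquad\dot GG^{-1}\dot G-\ddot G=t^2\,\Theta G^{-1}\Theta. \tag{3.3}
$$

*Proof.* Both identities are covariant under congruence, so we may assume $W=I$ at the point considered. Then $\zeta$ is Hermitian. We may also absorb $t$ into $K$, which gives
$$
G=I-K^2,\qquad\dot G=\zeta+K\zeta K=G\zeta+K\Theta,\qquad\ddot G=\zeta^2-K\zeta^2K.
$$
Since $KG^{-1}K=G^{-1}-I$,
$$
\dot GG^{-1}\dot G=\zeta G\zeta+(\zeta K\Theta+\Theta K\zeta-\Theta^2)+\Theta G^{-1}\Theta.
$$
The expression in parentheses equals $\zeta K^2\zeta-K\zeta^2K$. The right side is therefore $\ddot G+\Theta G^{-1}\Theta$. ∎

Now let $V(s)$ and $W(s)$ be faithful geodesics. Fix a value of $s$, and apply a congruence so that $W=I$ there. Then $\|K\|<1$. Define
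$$
\check V:=KV^{-1}K,\qquad\Pi_t:=(I-t^2K^2)^{-1},\qquad\widetilde\Pi_\tau:=(V-\tau^2\check V)^{-1}, \tag{3.4}
$$
and note that $0\preceq\check V\prec V$. With $\zeta$ and $\Theta$ as in Lemma 3.2, put
$$
\xi:=V^{-1}\dot V,\qquad\Sigma:=\xi^*K+K\xi,\qquad\Delta:=\xi-\zeta,
$$
$$
a_t:=\Delta-t^2K\Pi_t\Theta,\qquad b_t:=t\,\Pi_t\Theta.
$$
Because $\Sigma=\Theta+\Delta^*K+K\Delta$, we have
$$
\Sigma-Ka_t=\Pi_t\Theta+\Delta^*K. \tag{3.5}
$$

**Proposition 3.3 (Joint Hessian).** *With this notation,*
$$
\frac{d^2}{ds^2}f(V(s),W(s))=\frac14\,(2\mathcal I+\mathcal U-\mathcal B), \tag{3.6}
$$
*where*
$$
\mathcal I:=\int_0^1\operatorname{Tr}[V(a_t\Pi_ta_t^*+b_t\Pi_tb_t^*)]\,dt,\qquad
\mathcal U:=\int_0^1\tau^2\operatorname{Tr}[\Sigma\widetilde\Pi_\tau\Sigma\widetilde\Pi_\tau]\,d\tau,\qquad
\mathcal B:=\operatorname{Tr}[\Theta\Pi_1\Theta\Pi_1].
$$

*Proof.* The second line of (3.1) is affine in $s$. By (3.3),
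$$
\frac{d^2}{ds^2}\ln\det G_t(W)=-t^2\operatorname{Tr}[\Theta\Pi_t\Theta\Pi_t],
$$
and the same formula holds for $V$ with $\Sigma$ and $\widetilde\Pi_t$. The two determinants in the first line of (3.1) thus contribute $(\mathcal U-\mathcal B)/2$.

For the remaining term, write $G=G_t(W)$ and $\Pi=G^{-1}$. Using $\dot V=V\xi=\xi^*V$ and $\ddot V=\xi^*V\xi$, we obtain
$$
\frac{d^2}{ds^2}\operatorname{Tr}[V\Pi]=\operatorname{Tr}\!\big[V(\xi-\Pi\dot G)\Pi(\xi-\Pi\dot G)^*\big]+\operatorname{Tr}\!\big[V\Pi(\dot G\Pi\dot G-\ddot G)\Pi\big].
$$
By (3.3), $\xi-\Pi\dot G=a_t$ and $\Pi(\dot G\Pi\dot G-\ddot G)\Pi=b_t\Pi b_t^*$. This term therefore contributes $\mathcal I$. Faithfulness justifies differentiating under the integrals. ∎

It remains to show that $2\mathcal I+\mathcal U\ge\mathcal B$. Equality holds whenever the two geodesics coincide, so no constant can be lost in the estimates.

## 4 A matrix substitute for a change of variables

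The integrals $\mathcal I$ and $\mathcal U$ carry different weights, $\Pi_t\,dt$ and $\widetilde\Pi_\tau\,d\tau$. For scalar weights we could match them by a substitution $\tau(t)$, determined by $\widetilde\Pi_\tau\,d\tau=\Pi_t\,dt$ and $\tau(1)=1$, and stopped if it reaches zero. Where it is positive, the function $m(t)=\tau(t)\Pi_t$ would solve the Riccati equation
$$
m'=\Pi V\Pi-m\check Vm+2tK^2\Pi m. \tag{4.1}
$$
Noncommuting weights admit no such substitution in general. We instead construct a large matrix $M$ that plays the role of multiplication by $\tau(t)$. Equation (4.1) serves only as motivation.

### 4.1 Discretization and statement

Let $t_j:=j/n$ for $1\le j\le n$. We regard operators on $\mathbb C^n\otimes\mathbb C^d$ as $n\times n$ arrays of $d\times d$ blocks. For a matrix function $g$ on $[0,1]$, the bold symbol $\boldsymbol g$ denotes the block diagonal matrix with blocks $g(t_j)$. In particular, $\boldsymbol t$ has blocks $t_jI$.

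For differentiable $g$, define the divided-difference matrix $\mathcal L(g)$ by
$$
\mathcal L(g)_{jk}:=\frac1n\,\frac{g(t_j)-g(t_k)}{t_j-t_k}\quad(j\ne k),\qquad\mathcal L(g)_{jj}:=\frac1n\,g'(t_j).
$$
Let $H_0$ have blocks $I/(j-k)$ off the diagonal and zero blocks on it. Then $H_0^*=-H_0$, and
$$
[\boldsymbol g,H_0]=\mathcal L(g)-\frac1n\,\boldsymbol g',\qquad\|H_0\|\le\pi. \tag{4.2}
$$
The norm bound is Hilbert's inequality [MV74]. It holds because $H_0$ is a finite section of the Toeplitz matrix with symbol $i(\pi-\theta)$, $0<\theta<2\pi$.

Let $J$ be the block column whose $n$ blocks all equal $n^{-1/2}I$, and set
$$
\Phi:=\boldsymbol\Pi^{1/2},\qquad u:=\Phi J,\qquad C:=JK^2J^*\boldsymbol t\,\boldsymbol\Pi.
$$
The matrix version of the right side of (4.1) is
$$
\mathcal R(m):=\boldsymbol\Pi JVJ^*\boldsymbol\Pi-mJ\check VJ^*m+mC+C^*m. \tag{4.3}
$$

**Lemma 4.1 (Matrix transport).** *Let $K$ and $V$ be Hermitian $d\times d$ matrices with $\|K\|<1$ and $V\pm K\succ0$, and use the notation (3.4). For each $n$ there is a matrix $M$ on $\mathbb C^n\otimes\mathbb C^d$, with $0\preceq M\preceq I$, such that the following hold as $n\to\infty$. Here $m:=\Phi M\Phi$, and $M=\sum_\tau\tau P_\tau$ is the spectral decomposition.*

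*(a) For every $C^2$ function $\omega$ on $[0,1]$ with positive semidefinite values and $\omega(0)=\omega'(0)=0$,*
$$
\operatorname{Tr}[m\,\mathcal L(\omega)]+\operatorname{Tr}[\boldsymbol\omega\,\mathcal R(m)]\ge\operatorname{Tr}[\omega(1)\Pi_1]-o(1). \tag{4.4}
$$

*(b) For every continuous $y:[0,1]\to\mathbb C^d$ with $y(0)=0$,*
$$
\sum_\tau\|P_\tau u\,y(\tau)\|^2\le\int_0^1y(\tau)^*\widetilde\Pi_\tau\,y(\tau)\,d\tau+o(1). \tag{4.5}
$$

Part (a) replaces integration by parts in (4.1), and part (b) replaces the substitution rule. The proof of (b) adapts the positive-commutator method of Putnam and Kato [Put67, Kat68], with a compact error term as in Mourre's theory [Mou81]. We give the argument in full.

### 4.2 Proof of the transport lemma

We construct $M$ as a fixed point and then test its equation in two ways. Constants in $O(\cdot)$ may depend on $K$, $V$, and the test functions, but not on $n$ or on the parameter $\eta$ introduced below. For matrices, $O(\cdot)$ refers to the operator norm.

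**Step 1: construction of $M$.** Let $\ell:=\lceil\sqrt n\rceil$. Let $T$ be the block shift $T(e_j\otimes x)=e_{j+\ell}\otimes x$, interpreted as zero when $j+\ell>n$. Put
$$
\widetilde T:=\Phi T\Phi^{-1},\qquad H:=\Phi(H_0-C)\Phi^{-1}.
$$
For $0\preceq M\preceq I$, write $\bar M:=I-M$ and define the Hermitian matrix
$$
\mathcal F(M):=uVu^*-Mu\check Vu^*M+\bar MH+H^*\bar M+\frac1\ell\big(\widetilde T^*\bar M\widetilde T-\bar M\big). \tag{4.6}
$$
If $M\psi=\psi$, then $\bar M\psi=0$, and so
$$
\psi^*\mathcal F(M)\psi=\psi^*u(V-\check V)u^*\psi+\frac1\ell\,\psi^*\widetilde T^*\bar M\widetilde T\psi\ge0. \tag{4.7}
$$

Let $\chi(x):=\min\{1,\max\{0,x\}\}$. The map $M\mapsto\chi(M-\mathcal F(M))$ is continuous and sends the compact convex set $\{0\preceq M\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point, which we take as $M$.

Set $\widehat M:=M-\mathcal F(M)$, so that $M=\chi(\widehat M)$ and $\mathcal F(M)=\chi(\widehat M)-\widehat M$. An eigenvector $\psi$ of $\widehat M$ with eigenvalue above one would satisfy $M\psi=\psi$ and $\psi^*\mathcal F(M)\psi<0$, contradicting (4.7). Hence $M$ and $\mathcal F(M)$ are the positive and negative parts of $\widehat M$. In particular,
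$$
\mathcal F(M)\succeq0,\qquad\mathcal F(M)M=0. \tag{4.8}
$$

**Step 2: proof of (a).** The divided difference of $\Pi$ at $t,t'$ is $(t+t')\Pi_tK^2\Pi_{t'}$. Thus $\mathcal L(\Pi)=\boldsymbol\Pi C+C^*\boldsymbol\Pi$, and (4.2) gives
$$
\Phi(H+H^*)\Phi=[\boldsymbol\Pi,H_0]-\boldsymbol\Pi C-C^*\boldsymbol\Pi=-\frac1n\,\boldsymbol\Pi'. \tag{4.9}
$$
Put $\bar m:=\boldsymbol\Pi-m$. Multiplying (4.6) by $\Phi$ on both sides and using (4.9), we find
$$
0\preceq\Phi\mathcal F(M)\Phi=\mathcal R(m)-[m,H_0]-\frac1n\,\boldsymbol\Pi'+\frac1\ell\,(T^*\bar mT-\bar m). \tag{4.10}
$$
We take the trace of (4.10) against $\boldsymbol\omega\succeq0$. By (4.2), the commutator contributes
$$
-\operatorname{Tr}\big[\boldsymbol\omega[m,H_0]\big]=\operatorname{Tr}\big[m[\boldsymbol\omega,H_0]\big]=\operatorname{Tr}[m\,\mathcal L(\omega)]-\frac1n\operatorname{Tr}[m\,\boldsymbol\omega'].
$$
Extend $\omega$ by zero to $t<0$. The extension has a Lipschitz derivative, and the blocks $\bar m_{jj}$ are $O(1)$. The last term of (4.10) therefore contributes
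$$
\frac1\ell\sum_j\operatorname{Tr}\big[\bar m_{jj}\big(\omega(t_j-\ell/n)-\omega(t_j)\big)\big]=-\frac1n\operatorname{Tr}[\bar m\,\boldsymbol\omega']+O(\ell/n).
$$
Since $m+\bar m=\boldsymbol\Pi$, we obtain
$$
\operatorname{Tr}[m\,\mathcal L(\omega)]+\operatorname{Tr}[\boldsymbol\omega\,\mathcal R(m)]\ge\frac1n\operatorname{Tr}[\boldsymbol\omega'\boldsymbol\Pi+\boldsymbol\omega\boldsymbol\Pi']-O(\ell/n).
$$
The first term on the right is a Riemann sum for $\int_0^1\frac{d}{dt}\operatorname{Tr}[\omega(t)\Pi_t]\,dt=\operatorname{Tr}[\omega(1)\Pi_1]$. This proves (4.4).

**Step 3: a commutator estimate.** By (4.9), $H+H^*=O(1/n)$. Also $\widetilde T=O(1)$, so (4.6) gives
$$
\mathcal F(M)=uVu^*-Mu\check Vu^*M-[M,H]+O(1/\ell). \tag{4.11}
$$
By (4.2), every block of
$$
H-H_0=[\Phi,H_0]\Phi^{-1}-\Phi C\Phi^{-1}
$$
is $O(1/n)$. Its Frobenius norm therefore satisfies $\|H-H_0\|_{\mathrm F}=O(1)$.

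Fix $y$ as in (b). For each eigenvalue $\tau$ of $M$, set
$$
\psi_\tau:=P_\tau u\,y(\tau),\qquad v_\tau:=u^*\psi_\tau,\qquad q_n:=\sum_\tau\|\psi_\tau\|^2.
$$
Thus $q_n$ is the left side of (4.5). Because $\sum_\tau\operatorname{Tr}[u^*P_\tau u]=\operatorname{Tr}[u^*u]=O(1)$, both $q_n$ and $\sum_\tau\|v_\tau\|$ are $O(1)$. Moreover $\mathcal F(M)\psi_\tau=0$ for every $\tau$. This follows from (4.8) when $\tau>0$, and from $y(0)=0$ when $\tau=0$.

For $\eta>0$, let $p_\eta(x):=\eta/[\pi(x^2+\eta^2)]$ be the Poisson kernel, which is a positive definite function. Define
$$
\Lambda:=\sum_{\tau,\tau'}p_\eta(\tau-\tau')\,\psi_\tau\psi_{\tau'}^*\succeq0.
$$
Then $\operatorname{Tr}\Lambda=q_n/(\pi\eta)$ and $\operatorname{Tr}[\Lambda\mathcal F(M)]=0$. Taking the trace of (4.11) against $\Lambda$ gives
$$
\sum_{\tau,\tau'}p_\eta(\tau-\tau')\,v_{\tau'}^*(V-\tau\tau'\check V)v_\tau\le\big|\operatorname{Tr}\big[[M,\Lambda]H\big]\big|+O\Big(\frac1{\ell\eta}\Big). \tag{4.12}
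$$

To estimate the right side, let $\psi:=\sum_\tau\psi_\tau$ and use
$$
x\,p_\eta(x)=\frac1{2\pi i}\int_0^\infty\eta e^{-\eta r}(e^{irx}-e^{-irx})\,dr.
$$
This identity shows that
$$
[M,\Lambda]=\frac{\Lambda_+-\Lambda_-}{2\pi i},\qquad\Lambda_\pm:=\int_0^\infty\eta e^{-\eta r}\,e^{\pm irM}\psi\psi^*e^{\mp irM}\,dr.
$$
Each $\Lambda_\pm$ is positive semidefinite with trace $q_n$. Hence $\|[M,\Lambda]\|_1\le q_n/\pi$, and (4.2) bounds the contribution of $H_0$ by $q_n$. The contribution of $H-H_0$ is $O(\varepsilon_{n,\eta})$, where, by orthogonality of the $\psi_\tau$,
$$
\varepsilon_{n,\eta}^2:=\|[M,\Lambda]\|_{\mathrm F}^2=\sum_{\tau,\tau'}\big[(\tau-\tau')p_\eta(\tau-\tau')\big]^2\|\psi_\tau\|^2\|\psi_{\tau'}\|^2. \tag{4.13}
$$

For the left side of (4.12), define
$$
\gamma(\tau):=\big(I-\tau^2V^{-1/2}\check VV^{-1/2}\big)^{1/2}V^{1/2},\qquad w_\tau:=\gamma(\tau)v_\tau,
$$
so that $\gamma(\tau)^*\gamma(\tau)=\widetilde\Pi_\tau^{-1}$. Each eigenvalue $x$ of $V^{-1/2}\check VV^{-1/2}$ lies in $[0,1)$, and
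$$
(1-\tau\tau'x)^2-(1-\tau^2x)(1-\tau'^2x)=x(\tau-\tau')^2.
$$
It follows that $V-\tau\tau'\check V=\gamma(\tau')^*\gamma(\tau)+O((\tau-\tau')^2)$. Since $(\tau-\tau')^2p_\eta(\tau-\tau')\le\eta/\pi$, inequality (4.12) becomes
$$
\sum_{\tau,\tau'}p_\eta(\tau-\tau')\,w_{\tau'}^*w_\tau\le q_n+O\Big(\varepsilon_{n,\eta}+\eta+\frac1{\ell\eta}\Big). \tag{4.14}
$$

**Step 4: proof of (b).** Let $z:\mathbb R\to\mathbb C^d$ be continuous and compactly supported, with $z(\tau)=(\gamma(\tau)^*)^{-1}y(\tau)$ on $[0,1]$. Then
$$
z(\tau)^*w_\tau=\|\psi_\tau\|^2,\qquad\|z(\tau)\|^2=y(\tau)^*\widetilde\Pi_\tau\,y(\tau).
$$
Apply positive definiteness of $p_\eta$ to the vector measure $\sum_\tau w_\tau\delta_\tau-z(x)\,dx$. Convolution with $p_\eta$ is a contraction on $L^2$, so
$$
\begin{aligned}
\sum_{\tau,\tau'}p_\eta(\tau-\tau')\,w_{\tau'}^*w_\tau&\ge2\operatorname{Re}\sum_\tau(p_\eta*z)(\tau)^*w_\tau-\|z\|_{L^2}^2\\
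&=2q_n-\|z\|_{L^2}^2+O(\|p_\eta*z-z\|_\infty).
\end{aligned}
$$
Together with (4.14), this gives
$$
q_n\le\|z\|_{L^2}^2+O\Big(\varepsilon_{n,\eta}+\eta+\frac1{\ell\eta}+\|p_\eta*z-z\|_\infty\Big). \tag{4.15}
$$

Choose a subsequence along which $q_n$ tends to its upper limit and the measures $\sum_\tau\|\psi_\tau\|^2\delta_\tau$ converge weakly to a finite measure $\lambda$ on $[0,1]$. For fixed $\eta$, the quantity (4.13) converges along this subsequence to
$$
\iint\big[(\tau-\tau')p_\eta(\tau-\tau')\big]^2\,d\lambda(\tau)\,d\lambda(\tau').
$$
The function $x\,p_\eta(x)$ is bounded by $1/(2\pi)$ in absolute value. As $\eta\downarrow0$ it tends to zero at every point, including $x=0$. The double integral therefore tends to zero by dominated convergence. Also $p_\eta*z\to z$ uniformly.

Letting first $n\to\infty$ and then $\eta\downarrow0$ in (4.15) gives $\limsup_nq_n\le\|z\|_{L^2}^2$. The $L^2$ norm of $z$ outside $[0,1]$ can be made arbitrarily small, which proves (4.5). ∎

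## 5 Joint geodesic convexity

With Lemma 4.1 available, the sign of the Hessian follows by completing squares.

### 5.1 The main inequality

**Theorem 5.1 (Joint geodesic convexity).** *Let $V_0,V_1,W_0,W_1$ be quantum covariance matrices of $N$ modes. For $0<s<1$,*
$$
f(V_0\#_sV_1,\,W_0\#_sW_1)\le(1-s)f(V_0,W_0)+sf(V_1,W_1), \tag{5.1}
$$
*with values in $[0,+\infty]$.*

*Proof.* Multiplying all four matrices by $\kappa>1$ makes them faithful and multiplies both geometric means by $\kappa$. By Lemma 3.1, it therefore suffices to treat faithful endpoints. By Proposition 3.3, we must show that $2\mathcal I+\mathcal U\ge\mathcal B$.

Take $M$ and $m$ from Lemma 4.1. Introduce the $d\times nd$ matrices
$$
\alpha:=J^*\boldsymbol a\,\Phi,\qquad\beta:=J^*\boldsymbol b\,\Phi,\qquad\sigma:=\Sigma u^*,
$$
and the numbers
$$
\mathcal I_n:=\operatorname{Tr}[V(\alpha\alpha^*+\beta\beta^*)],\qquad\mathcal X_n:=2\operatorname{Re}\operatorname{Tr}[(\sigma-K\alpha)M\beta^*].
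$$
The number $\mathcal I_n$ is a Riemann sum for $\mathcal I$. We bound $\mathcal X_n$ from above using part (b) of the lemma, and from below using part (a).

*Upper bound.* For $x_1,x_2,x_3\in\mathbb C^d$ and $0\le\tau\le1$,
$$
\begin{aligned}
&x_1^*Vx_1+x_2^*Vx_2+\tau^2x_3^*\widetilde\Pi_\tau x_3-2\tau\operatorname{Re}x_2^*(x_3-Kx_1)\\
&\qquad=\|V^{1/2}x_1+\tau V^{-1/2}Kx_2\|^2+\|\widetilde\Pi_\tau^{-1/2}x_2-\tau\widetilde\Pi_\tau^{1/2}x_3\|^2\ge0.
\end{aligned}
$$
Apply this to $(x_1,x_2,x_3)=(\alpha\varphi,\beta\varphi,\sigma\varphi)$, where $M\varphi=\tau\varphi$, and sum over an orthonormal eigenbasis of $M$. The result is
$$
\mathcal X_n\le\mathcal I_n+\sum_\tau\tau^2\operatorname{Tr}[\widetilde\Pi_\tau\Sigma u^*P_\tau u\Sigma].
$$
The last sum equals $\sum_{r=1}^d\sum_\tau\|P_\tau u\,y_r(\tau)\|^2$, where $y_r(\tau)$ is the $r$th column of $\tau\Sigma\widetilde\Pi_\tau^{1/2}$. Hence (4.5) gives
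$$
\mathcal X_n\le\mathcal I_n+\mathcal U+o(1). \tag{5.2}
$$

*Lower bound.* Let $\omega(t):=t^2\Theta\Pi_t\Theta$, which satisfies the hypotheses of (a). It has the properties
$$
\frac{\omega(t)-\omega(t')}{t-t'}=(t+t')\,\Theta\Pi_t\Pi_{t'}\Theta,\qquad\Pi_t\,\omega(t)\,\Pi_t=b_t\Pi_tb_t^*,\qquad\operatorname{Tr}[\omega(1)\Pi_1]=\mathcal B.
$$
Put $m_k:=\sum_jm_{jk}$ and $c_k:=t_kKm_k\Theta$. By (3.5),
$$
\begin{aligned}
\mathcal X_n&=\frac2n\operatorname{Re}\sum_{j,k}\operatorname{Tr}\big[(\Pi_{t_j}\Theta+\Delta^*K)\,m_{jk}\,t_k\Theta\Pi_{t_k}\big]\\
&=\operatorname{Tr}[m\,\mathcal L(\omega)]+\frac2n\operatorname{Re}\sum_k\operatorname{Tr}[c_k\Pi_{t_k}\Delta^*].
\end{aligned}\tag{5.3}
$$
In the next formulas $\Pi$, $a$, and $b$ are evaluated at $t_k$. The diagonal blocks of (4.3) are
$$
\mathcal R(m)_{kk}=\frac1n\big(\Pi V\Pi-m_k^*\check Vm_k+t_km_k^*K^2\Pi+t_k\Pi K^2m_k\big).
$$
Using $t_k^2K\Pi\Theta=\Delta-a$, we obtain
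$$
\operatorname{Tr}[\boldsymbol\omega\,\mathcal R(m)]=\frac1n\sum_k\Big(\operatorname{Tr}[Vb\Pi b^*]-\operatorname{Tr}[V^{-1}c_k\Pi c_k^*]+2\operatorname{Re}\operatorname{Tr}[c_k\Pi(\Delta-a)^*]\Big). \tag{5.4}
$$
Insert (4.4) and (5.4) into (5.3). The terms $\operatorname{Tr}[c_k\Pi\Delta^*]$ cancel, and adding $\mathcal I_n$ completes a square:
$$
\mathcal X_n+\mathcal I_n\ge\mathcal B-o(1)+\frac1n\sum_k\big\|(V^{1/2}a+V^{-1/2}c_k)\Pi^{1/2}\big\|_{\mathrm F}^2\ge\mathcal B-o(1). \tag{5.5}
$$
Combining (5.2) with (5.5) and letting $n\to\infty$ gives $2\mathcal I+\mathcal U\ge\mathcal B$. ∎

### 5.2 Mutual information and coherent information

Letting the reference follow the marginals of the input turns Theorem 5.1 into statements about entropies.

**Corollary 5.2 (Entropic convexity).** *On bipartite Gaussian states, the mutual information $S(A)+S(B)-S(AB)$ and the coherent information $S(B)-S(AB)$ are geodesically convex functions of the covariance matrix.*

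*Proof.* The mutual information of $\rho_V$ is the minimum of $f(V,W_A\oplus W_B)$ over local quantum covariance matrices, attained at the marginals. Apply (5.1) with $W_j:=(V_j)_A\oplus(V_j)_B$. The geometric mean of these references is again a direct sum, which proves the first claim.

For the second claim, let $A$ have $N_A$ modes, with total mean photon number $\bar n_A$ in the state $\rho_V$. For $\nu>1$,
$$
f(V,\nu I_A\oplus W_B)=S(B)-S(AB)+f(V_B,W_B)+N_A\ln\frac{\nu+1}2+\bar n_A\ln\frac{\nu+1}{\nu-1}.
$$
Apply (5.1) with $W_j:=\nu I_A\oplus(V_j)_B$. The term $f(V_B,W_B)$ vanishes at the endpoints and is nonnegative between them. The term containing $N_A$ cancels, and the last term tends to zero as $\nu\to\infty$. ∎

### 5.3 The corresponding statement for fidelity is false

One might try to prove the midpoint case of (5.1) by data processing. The next proposition rules out the direct version of that approach. Let $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$.

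**Proposition 5.3 (No implementing channel).** *The function $-\ln F(\rho_V,\rho_W)$ is not jointly geodesically convex on faithful one-mode covariance matrices. There are such matrices $V_0,V_1,W_0,W_1$, with midpoints $V$ and $W$, for which no channel maps both $\rho_{V_0}\otimes\rho_{V_1}$ to $\rho_V^{\otimes2}$ and $\rho_{W_0}\otimes\rho_{W_1}$ to $\rho_W^{\otimes2}$.*

*Proof.* For one mode [Scu98],
$$
F(\rho_V,\rho_W)=\frac2{\sqrt{\det(V+W)+\delta}-\sqrt\delta},\qquad\delta:=(\det V-1)(\det W-1).
$$
For $V=v\operatorname{diag}(e^{2r},e^{-2r})$ and $W=vI$, this gives
$$
-\ln F=\frac{v^2}{v^2+1}\,r^2+O(r^4).
$$
Take endpoints with $v=2$ and $v=8$ and the same small $r>0$. The midpoint has $v=4$. Its coefficient $16/17$ exceeds the endpoint average $58/65$, so convexity fails. A channel as in the statement would therefore strictly decrease the fidelity, which is impossible. ∎

## 6 Convexity and strong superadditivity of Gaussian entanglement

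Joint convexity survives minimization over the reference. We combine this observation with the arithmetic–geometric mean inequality and a local parity transformation. The same deduction is used for the entanglement of formation in [GA26a, Section II.C]; see also [EW05] and [MW26, Theorem 5.1].

**Theorem 6.1 (Convexity and strong superadditivity).** *Let $E$ be $E_R^G$ or $R_G$, regarded as a function of the covariance matrix of a finite-mode bipartite Gaussian state.*

*(a) For $0\le s\le1$,*
$$
E\big((1-s)V_0+sV_1\big)\le E(V_0\#_sV_1)\le(1-s)E(V_0)+sE(V_1). \tag{6.1}
$$

*(b) Let $V$ describe a Gaussian state on $A_1\cdots A_k;B_1\cdots B_k$, and let $V^{(j)}$ be its marginal on $A_j;B_j$. Then*
$$
E(V)\ge\sum_{j=1}^kE(V^{(j)}). \tag{6.2}
$$

*Proof.* Let $W_0$ and $W_1$ be optimal references for $V_0$ and $V_1$. Then $W_0\#_sW_1\in\mathcal C$, and Theorem 5.1 gives the second inequality in (6.1).

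Next suppose $V'\succeq V$. A random Gaussian displacement adds $V'-V$ to every covariance matrix and maps $\mathcal C$ into itself. Data processing thus gives $E(V')\le E(V)$. The first inequality in (6.1) now follows from (2.2).

For (b), it suffices by induction to take $k=2$. Let $Q:=(-I)\oplus I$ reverse all quadratures of $A_1B_1$. This is a local Gaussian unitary, so $E(QVQ)=E(V)$. Moreover, $(V+QVQ)/2=V^{(1)}\oplus V^{(2)}$. Additivity and (6.1) give
$$
E(V^{(1)})+E(V^{(2)})=E\big(\tfrac12(V+QVQ)\big)\le E(V).\qquad∎
$$

Thus $E$ is convex along straight lines, although the function $f$ that defines it is not. Strong superadditivity also lets $E$ constrain transformations in which only the output marginals are prescribed.

**Corollary 6.2 (Correlated outputs and catalysts).** *Let $\rho$ and $\gamma$ be bipartite Gaussian states. Suppose a Gaussian channel that preserves separability of Gaussian states maps $\rho^{\otimes k}\otimes\gamma$ to a state with marginals $\sigma_1,\ldots,\sigma_l,\gamma$ on disjoint bipartite groups of modes. Then, whatever the correlations between these groups,*
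$$
\sum_{j=1}^lE_R^G(\sigma_j)\le k\,E_R^G(\rho).
$$
*The same holds for $R_G$ if the channel instead preserves the PPT property of Gaussian states.*

*Proof.* Means can be removed by local displacements. By data processing and additivity, the output has $E$ at most $kE(\rho)+E(\gamma)$. By (6.2), it has $E$ at least $\sum_jE(\sigma_j)+E(\gamma)$. The finite term $E(\gamma)$ cancels. ∎

## 7 Optimal Gaussian resources for channel simulation

We finally apply Theorem 6.1 to the choice of a teleportation resource. A Gaussian channel $\mathcal N=(X,Y)$ acts as $V\mapsto XVX^\top+Y$, and complete positivity means that
$$
Y+i(\Omega_{\rm out}-X\Omega_{\rm in}X^\top)\succeq0. \tag{7.1}
$$
Let $Z:=\bigoplus\operatorname{diag}(1,-1)$ on the input modes, and set $L:=(-XZ\ \ I)$. Teleportation with gain $X$ through a Gaussian resource with covariance matrix $\Gamma$ implements the channel $(X,L\Gamma L^\top)$ exactly. If the matrix in (7.1) is positive definite, some resource satisfies $L\Gamma L^\top=Y$ [MW26, Proposition 8.8].

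For $E\in\{E_R^G,R_G\}$ and a resource-energy budget $e\in(0,\infty]$, define
$$
U(\mathcal N;e):=\inf\{E(\Gamma):\ \Gamma+i\Omega\succeq0,\ \ L\Gamma L^\top=Y,\ \ \operatorname{Tr}\Gamma\le e\}, \tag{7.2}
$$
with $\inf\emptyset=+\infty$, and write $U(\mathcal N):=U(\mathcal N;\infty)$. By [MW26, Theorem 8.9], $U(\mathcal N)$ bounds the two-way secret-key capacity when $E=E_R^G$, and the two-way quantum capacity when $E=R_G$.

Sending one half of two-mode squeezed vacua with local covariance $\mu I$ through the channel produces the covariance matrix
$$
\Gamma_\mu(Y):=\begin{pmatrix}\mu I&\sqrt{\mu^2-1}\,ZX^\top\\\sqrt{\mu^2-1}\,XZ&\mu XX^\top+Y\end{pmatrix}.
$$

**Theorem 7.1 (The resource optimization).** *The following hold for finite-mode Gaussian channels and either choice of $E$.*

*(a) Problem (7.2) minimizes a convex function over a convex set. For fixed $X$ and $e$, its value is convex in $Y$.*

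*(b) For all channels, budgets, and $k\ge1$,*
$$
U(\mathcal N_1\otimes\mathcal N_2)=U(\mathcal N_1)+U(\mathcal N_2),\qquad U(\mathcal N^{\otimes k};ke)=k\,U(\mathcal N;e).
$$

*(c) If the matrix in (7.1) is positive definite, then $U(\mathcal N)=\lim_{\mu\to\infty}E(\Gamma_\mu(Y))$.*

*Proof.* The constraints in (7.2) are jointly convex in $(\Gamma,Y)$, and $E$ is convex by (6.1). This proves (a).

In (b), product resources give both inequalities "$\le$". Conversely, for a product channel the matrix $L$ is a direct sum after reordering the modes. The marginals $\Gamma^{(j)}$ of any feasible resource therefore simulate the individual channels, and (6.2) proves the first identity. For $k$ identical channels, the average $\bar\Gamma:=\frac1k\sum_j\Gamma^{(j)}$ is feasible with budget $e$. Then (6.2) and (6.1) give $E(\Gamma)\ge\sum_jE(\Gamma^{(j)})\ge kE(\bar\Gamma)$.

For (c), let Alice teleport one half of the squeezed vacua through the resource. This protocol uses only local operations and classical communication, and it maps a resource covariance $W$ to $\Gamma_\mu(LWL^\top)$. It therefore maps reference states to reference states, and data processing gives $E(\Gamma_\mu(Y))\le U(X,Y)$.

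On the other hand, direct multiplication gives
$$
L\Gamma_\mu(Y)L^\top=Y+\epsilon_\mu XX^\top,\qquad\epsilon_\mu:=2\big(\mu-\sqrt{\mu^2-1}\big)\to0.
$$
Hence
$$
U(X,Y+\epsilon_\mu XX^\top)\le E(\Gamma_\mu(Y))\le U(X,Y).
$$
On the open convex set where (7.1) is strict, the function $Y\mapsto U(X,Y)$ is finite and convex, hence continuous. Letting $\mu\to\infty$ proves (c). ∎

The two-sided comparison in (c) follows the pattern used for the entanglement of formation in [GA26a, Section III]. Finite-resource relative-entropy bounds for one-mode phase-insensitive channels were optimized in [LTB+18]. Theorem 7.1 concerns the best bound obtainable from (7.2), and does not assert that this bound equals a capacity.

## 8 Conclusion

### 8.1 Summary

The relative entropy of zero-mean finite-mode Gaussian states is jointly convex along matrix geometric means. The joint Hessian has a single negative term, and Lemma 4.1 controls it without loss. As a result, Gaussian REE and Gaussian Rains entanglement are convex in the covariance matrix and strongly superadditive on Gaussian states. The associated optimization over teleportation resources is convex and additive.

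### 8.2 Future directions

Because the proof passes through a limit of fixed points, it does not identify the cases of equality in (5.1). These would bear on the uniqueness of optimal resources in (7.2). It also remains open which Rényi divergences are jointly geodesically convex on Gaussian states. Theorem 5.1 settles order one, while Proposition 5.3 excludes the sandwiched divergence of order $1/2$.
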